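# Always-Valid High-Dimensional Dynamic Pricing under Serially Dependent Market Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic regret in feature-based dynamic pricing is known when the valuation noise is independent, or when the seller is given its conditional distribution at every step. If the noise contains an unobserved market state, that distribution depends on the unknown demand parameter and must be filtered from binary sales. We determine the minimax regret of this problem when the market state is a bounded process with a known, jointly log-concave law. We assume no stationarity, Markov property or mixing, and no eigenvalue condition on the features. For an $s_0$-sparse parameter in dimension $d$, with $s_0\log(ed)\le T^{1/4}$, the minimax regret is

$$\Theta\big(s_0\log(dT)\,\log^2T\big).$$

In fixed dimension, serial dependence therefore changes the rate from $\log T$ to $\log^3T$. The upper bound holds at all times simultaneously and is attained without price experiments. The lower bound holds even for martingale difference noise. If only the one-step conditional laws are log-concave, regret of order $\sqrt T$ is unavoidable. We also show that, for centered features, a modified online Lasso keeps the always-valid estimation rate of the independent case.

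## 1 Introduction

Customers who arrive close together face the same season, competitors and news. The seller records few of these influences, so they enter the valuation as noise that is correlated over time. The standard theory of feature-based pricing nevertheless takes the noise to be independent (Javanmard and Nazerzadeh, 2019; Xu and Wang, 2021).

Wang, Wang, Sun and Cheng (2020) asked for a high-dimensional pricing method that tolerates dependent noise and remains valid whenever the seller stops. Their `OORMLP` policy allows martingale difference noise with log-concave conditional distributions. However, its likelihood and its revenue-maximizing pricing function both take the conditional distribution of the next noise term as an input.

When dependence comes from a hidden market state, the seller does not have this input. A run of sales may mean that the features are valuable, or that the market is strong. An error in the demand parameter distorts the reading of every past sale, and without mixing these distortions need not fade. Moreover, a sale tests the demand curve at only one price, while the optimal price also depends on its slope. A wrong model could forecast sales accurately and still price badly. This leads to our question: *what does serial dependence cost a seller who must learn the demand parameter and filter the market from the same binary feedback?*

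### 1.1 Our contributions

1. **Conceptually**, we identify *joint* log-concavity of the noise as a condition under which good sales forecasts force good prices. The regret of greedy pricing with wrong mean valuations is at most of order $\log^2T$ times their log-likelihood deficit, up to an additive $\log^3T$ term (Theorem 1). Under conditional log-concavity alone, the regret can be of order $\sqrt T$ (Theorem 5).

2. **Methodologically**, we propose calibrated filter pricing (`CFP`), which turns a sales forecaster into a pricing policy by solving one scalar equation per period. We also propose a noise-constrained online Lasso (`NCLASSO`), a convex program with a time-uniform oracle inequality (Theorem 2).

3. **Theoretically**, we prove an always-valid regret bound of order $s_0\log(dT)\log^2T$ (Theorem 3), and a lower bound that matches it in $s_0$, $d$ and $T$ (Theorem 4).

The results have three limitations. The market state is bounded and its law is known. The benchmark is the one-step revenue-maximizing price, as in Wang et al. (2020), and not a seller who plans ahead. Finally, the rate-optimal version of `CFP` averages over sparse supports, and we do not claim that it runs in polynomial time.

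### 1.2 Related literature

**Feature-based pricing.** For independent noise of known law, Javanmard and Nazerzadeh (2019) obtain regret $O(s_0\log d\log T)$ and a lower bound of order $s_0(\log d+\log T)$. Xu and Wang (2021) obtain $O(d\log T)$ for adversarial features. Recent work on unknown noise laws keeps independence and has polynomial regret (Chai et al., 2026; Fan et al., 2026).

**Changing markets and incomplete learning.** Aviv and Pazgal (2005) and Keskin and Li (2024) study Markovian markets. Zou, Li and Zheng (2026) study contextual pricing with an observed, mixing state. Jiang and Zhao (2026) study nonstationary demand. Greedy pricing can stop learning (Rothschild, 1974; Harrison, Keskin and Zeevi, 2012), and uninformative prices can force regret $\sqrt T$ (Broder and Rusmevichientong, 2012). Theorem 5 adapts this last argument.

**Filter stability.** Relative entropy bounds for misspecified filters go back to Clark, Ocone and Coumarbatch (1999). Van Handel (2008) proves stability without mixing when the observation law determines the signal law. Whiteley (2021) uses log-concavity to prove contraction for linear Markov signals. Our signal need not be Markov, and one sale probability does not determine its law. We are not aware of an earlier cumulative bound such as Lemma 2.

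**Borrowed tools.** Our dyadic decomposition is that of the Rademacher–Menshov theorem. The lower bound rests on the logarithmic growth of the truncated Hilbert matrix (Kwapień and Pełczyński, 1970). Sparse mixture forecasters are standard (Yang and Barron, 1999; Gerchinovitz, 2013). Choosing a forecast by the intermediate value theorem recalls defensive forecasting (Vovk, Takemura and Shafer, 2005). The Lasso analysis uses the cone argument of Bickel, Ritov and Tsybakov (2009) and dyadic stitching (Howard et al., 2021).

## 2 High-dimensional dynamic pricing with dependent noise

### 2.1 The pricing protocol

At decision point $t$, the seller sees a context $x_t\in[-1,1]^d$ and posts a price $p_t\in[0,\bar p]$. She observes $y_t=+1$ if the market value $v_t$ is at least $p_t$, and $y_t=-1$ otherwise.

Randomness in contexts and prices comes from independent seeds $\omega_1,\omega_2,\dots$, which are independent of the noise. Put
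$$\mathcal H_{t-1}=\sigma(\omega_1,\dots,\omega_t,y_1,\dots,y_{t-1}).$$
A sequence is *predictable* if its $t$-th term is $\mathcal H_{t-1}$-measurable. Contexts and prices are predictable, so the contexts may react to past sales in any way.

### 2.2 Product market value model

The market value is
$$v_t=\langle\theta_0,x_t\rangle+\eta_t,\qquad \eta_t=\zeta_t+\varepsilon_t,$$
where $\theta_0$ is an unknown element of $\Omega=\{\theta\in\mathbb R^d:\|\theta\|_0\le s_0,\ \|\theta\|_1\le W\}$ and $1\le s_0\le d$. The laws of the two noise components are known.

The *market state* $\zeta=(\zeta_t)$ satisfies $|\zeta_t|\le B$, and $(\zeta_1,\dots,\zeta_n)$ has a log-concave law for every $n$. Degenerate laws are allowed.

The *idiosyncratic terms* $\varepsilon_t$ are i.i.d. and independent of $\zeta$. Their distribution function $F$ has a positive, continuously differentiable, log-concave density. Write $\bar F=1-F$ and $M=W+3B$. Following Javanmard and Nazerzadeh (2019), we fix steepness and flatness constants $u,l>0$ such that
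$$|(\log G)'|\le u,\qquad -(\log G)''\ge l\qquad\text{on }[-\bar p-M,\bar p+M],\quad G\in\{F,\bar F\}.$$
Normal and logistic laws qualify. Throughout, $c$ and $C$ are positive constants that depend only on $(F,B,W,\bar p)$. In particular, they do not depend on the law of $\zeta$.

**Example 2.1.** The following market states are admissible.

- Any process $\zeta_t=\sum_jc_{tj}U_j$ with independent $U_j$ uniform on $[-1,1]$ and $\sum_j|c_{tj}|\le B$. This includes stable ARMA processes with uniform innovations.
- A random season $\zeta_t=U_1\sin(\nu t)+U_2\cos(\nu t)$ with $(U_1,U_2)$ uniform on a disc. This process is not mixing.
- Over a finite horizon, a uniform draw from any convex set of paths in $[-B,B]^T$, or a centered Gaussian vector with arbitrary covariance conditioned on that cube.

### 2.3 Filter and pricing function

Let $\psi_t(w)=\bar F(p_t-w)$ if $y_t=+1$, and $\psi_t(w)=F(p_t-w)$ if $y_t=-1$.

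An *offset sequence* is a predictable sequence $a=(a_t)$ with $|a_t|\le W+2B$. Let $\mathbb P_a$ be the law under which $v_t=a_t+\zeta_t+\varepsilon_t$, with all predictable quantities given by the same functions of the history. Its likelihood, demand curve and revenue curve are
$$L_t(a)=\mathbb E_\zeta\prod_{s\le t}\psi_s(a_s+\zeta_s),$$
$$S_t^a(p)=\frac{\mathbb E_\zeta\big[\bar F(p-a_t-\zeta_t)\prod_{s<t}\psi_s(a_s+\zeta_s)\big]}{L_{t-1}(a)},\qquad R_t^a(p)=pS_t^a(p).$$
Here $\mathbb E_\zeta$ integrates over the law of $\zeta$ with the data held fixed. We write $L_t(\theta)$ and $S_t^\theta$ when $a_s=\langle\theta,x_s\rangle$. The true offsets are $m_t=\langle\theta_0,x_t\rangle$.

**Lemma 1** (Quadratic growth). *The curve $R_t^a$ has a unique maximizer $p_t^a$ on $[0,\bar p]$. With $\gamma=\bar F(\bar p+M)/(4\bar p)$,*
$$R_t^a(p_t^a)-R_t^a(p)\ge\gamma(p-p_t^a)^2\qquad\text{for all }p\in[0,\bar p].$$
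*The same holds for any bounded market state whose conditional law given $\mathcal H_{t-1}$ is log-concave.*

All proofs are in the appendices.

## 3 Evaluating a pricing policy

The oracle knows $\theta_0$, sees the same transaction records as the seller, and posts $p_t^*=p_t^m$. It therefore uses everything that past sales reveal about the current market state.

**Definition 1.** The regret of a policy is
$$\mathrm{Regret}(T)=\sum_{t\le T}\big\{R_t^m(p_t^*)-R_t^m(p_t)\big\}.$$

Its expectation is $\mathbb E\sum_{t\le T}\{p_t^*\mathbb 1(v_t\ge p_t^*)-p_t\mathbb 1(v_t\ge p_t)\}$. This is the criterion of Wang et al. (2020) with their revenue-maximizing pricing function.

**Definition 2.** A sequence of bounds is *always valid with confidence budget $\alpha$* if, with probability at least $1-\alpha$, all of them hold simultaneously.

Such bounds remain true at any random termination time.

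## 4 The `CFP` algorithm and `NCLASSO` procedure

### 4.1 The `CFP` algorithm

Let $\Omega_j$ be the set of $\theta\in\Omega$ whose coordinates are multiples of $W/(s_02^j)$. Define the prior $\Pi=\sum_{j\ge1}2^{-j}\,\mathrm{Unif}(\Omega_j)$ and the sales forecast
$$\bar S_t(p)=\frac{\sum_\theta\Pi(\theta)L_{t-1}(\theta)S_t^\theta(p)}{\sum_\theta\Pi(\theta)L_{t-1}(\theta)}.$$

This mixture forecasts sales well, but it is not log-concave, so our analysis does not control its slope. `CFP` takes the *level* of demand from the mixture and the *shape* of demand from a single log-concave filter.

**Algorithm 1** (Calibrated filter pricing). For $t=1,2,\dots$:

1. **Query.** Receive $x_t$.
2. **Calibration.** Keep $a_1,\dots,a_{t-1}$ fixed. Take the smallest $a_t\in[-W-2B,W+2B]$ such that
$$S_t^a(p_t^a)=\bar S_t(p_t^a).\tag{1}$$
3. **Pricing.** Post $p_t=p_t^a$.
4. **Feedback and update.** Receive $y_t$ and record $(x_t,a_t,p_t,y_t)$.

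Equation (1) always has a solution. For every $p$,
$$\bar F(p+W+B)\le\bar S_t(p)\le\bar F(p-W-B).$$
Hence $S_t^a\le\bar S_t$ when $a_t=-W-2B$, and $S_t^a\ge\bar S_t$ when $a_t=W+2B$. The maximizer $p_t^a$ is unique, so it is continuous in $a_t$. The intermediate value theorem gives a root.

### 4.2 The noise-constrained online Lasso

A dependent market state can imitate a change in $\theta$, which may leave the likelihood without curvature. We restore curvature by discarding state paths that are too strongly correlated with the contexts. Set
$$\rho_t=2\sqrt{t\log\big(10d\,(\log_2 2t)^2/\alpha\big)},\qquad \lambda_t=\frac{2(u+lB)\rho_t}{t},$$
$$\mathcal K_t=\Big\{z\in[-B,B]^t:\Big\|\sum_{s\le t}z_sx_s\Big\|_\infty\le B\rho_t\Big\}.$$

**Definition 3.** The `NCLASSO` estimator is
$$\hat\theta_t\in\arg\min_{\|\theta\|_1\le W}\big\{-t^{-1}\log L_t^\circ(\theta)+\lambda_t\|\theta\|_1\big\},$$
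where
$$L_t^\circ(\theta)=\mathbb E_\zeta\Big[\mathbb 1\{\zeta_{1:t}\in\mathcal K_t\}\prod_{s\le t}\psi_s(\langle\theta,x_s\rangle+\zeta_s)\Big].$$
If $L_t^\circ\equiv0$, set $\hat\theta_t=0$.

Since $\mathcal K_t$ is convex, Prékopa's theorem shows that this is a convex program.

## 5 Always-validity and regret analysis

### 5.1 Good forecasts force good prices

A *log-concave market* has valuations $v_t=w_t+\varepsilon_t$, where $w_t\in[-M,M]$ is an affine function, with predictable coefficients, of a log-concave random vector $Z$. The vector $Z$ is independent of the seeds and of $\varepsilon$. Over a finite horizon, each $\mathbb P_a$ is such a market.

**Lemma 2** (Concentration of filter errors). *Consider a log-concave market with arbitrary predictable prices. Let $h_t$ be predictable functions on $[-M,M]$ with predictable Lipschitz constants $c_t$. Then*
$$\mathbb E\exp\Big\{\sum_{t\le T}\big(h_t(w_t)-\mathbb E[h_t(w_t)\mid\mathcal H_{t-1}]\big)-\Lambda_T\sum_{t\le T}c_t^2\Big\}\le1,$$
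*where $\Lambda_T=\tfrac12(\lceil\log_2T\rceil+2)^2\max(M^2,1/l)$.*

The summands are not martingale differences, because $w_t$ is never observed. The lemma says that they concentrate as if they were, at the cost of a factor $\log^2T$ in the variance.

**Theorem 1** (From likelihood to regret). *Let $m$ and $a$ be any two offset sequences. Suppose the data follow $\mathbb P_m$ and the seller posts $p_t=p_t^a$. Then, for every $T$,*
$$\mathbb E_m\left[\sqrt{\frac{L_T(a)}{L_T(m)}}\,\exp\Big\{\frac{c\,\mathrm{Regret}(T)}{\log^2(2T)}\Big\}\right]\le C\sqrt T.\tag{2}$$
*Consequently, with probability at least $1-\alpha$, for all $T\ge1$,*
$$\mathrm{Regret}(T)\le C\log^2(2T)\Big\{\log_+\frac{L_T(m)}{L_T(a)}+\log\frac{2T}{\alpha}\Big\}.\tag{3}$$
*Bound (3) also holds with $\sum_{t\le T}(a_t-m_t)^2$ in place of the log-likelihood ratio.*

The likelihood ratio involves only the posted prices, whereas the regret involves prices that were never tried. Neither (2) nor (3) requires $\theta_0$ to be identifiable.

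### 5.2 Time-uniform Lasso oracle inequality

Let $\mathcal G_t=\sigma(\omega_1,\dots,\omega_t,y_1,\dots,y_t)$. Define the realized restricted eigenvalue
$$\phi_t^2=\min\Big\{t^{-1}\sum_{s\le t}\langle v,x_s\rangle^2:\ \|v\|_2=1,\ \|v_{J^c}\|_1\le4\|v_J\|_1\text{ for some }|J|\le s_0\Big\}.$$

**Theorem 2** (Always-valid estimation error bound). *Suppose that $\mathbb E[x_t\mid\mathcal G_{t-1}]=0$ for all $t$. Under any pricing policy, with probability at least $1-\alpha$, for all $t\ge1$,*
$$\|\hat\theta_t-\theta_0\|_2\le r_t:=\max\Big\{\frac{8\sqrt{s_0}\,\lambda_t}{l\phi_t^2},\ \frac{14}{t\lambda_t}\Big\},\qquad\|\hat\theta_t-\theta_0\|_1\le5\sqrt{s_0}\,r_t.$$

When $\phi_t$ is bounded below, $r_t^2$ is of order $s_0\{\log(2d/\alpha)+\log\log(3t)\}/t$. This is the always-valid Lasso rate for independent noise, and it holds whatever the dependence in $\zeta$. The law of the iterated logarithm prevents us from dropping the $\log\log t$ term from the underlying score bound.

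**Remark 1** (Pricing by convex programs). One may replace the calibration step by $a_t=\langle\hat\theta_{t-1},x_t\rangle$, with $\hat\theta_0=0$. For centered contexts, Theorems 1 and 2 then give, with probability at least $1-2\alpha$ and for all $T$,
$$\mathrm{Regret}(T)\le C\log^2(2T)\Big\{\sum_{t<T}\min(1,s_0r_t^2)+\log(2T/\alpha)\Big\}.$$
This is polylogarithmic in $T$ if $\phi_t$ is eventually bounded below.

### 5.3 Regret analysis of the `CFP` algorithm

**Theorem 3** (Always-valid regret bound). *For every admissible market state, every predictable context sequence and every $\theta_0\in\Omega$, `CFP` satisfies, with probability at least $1-\alpha$,*
$$\mathrm{Regret}(T)\le C\log^2(2T)\,\big\{s_0\log(2dT)+\log(1/\alpha)\big\}\qquad\text{for all }T\ge1.$$
*In particular, $\mathbb E\,\mathrm{Regret}(T)\le Cs_0\log(2dT)\log^2(2T)$.*

**Remark 2** (Comparison with `OORMLP`). `CFP` is not given the conditional noise distributions. It also needs no restricted eigenvalue condition, and uses neither $T$ nor $\alpha$.

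## 6 Lower bounds

In this section $F$ is standard normal, $B,W>0$ are fixed, and $\bar p\ge B+1$.

**Theorem 4** (Matching lower bound). *Let $T\ge C$ and $s_0\log(ed)\le T^{1/4}$. There are an admissible market state and a deterministic context sequence such that every policy, even one that knows both, has*
$$\sup_{\theta_0\in\Omega}\mathbb E\,\mathrm{Regret}(T)\ge c\,s_0\log(dT)\log^2T.$$
*The noise satisfies $\mathbb E[\eta_t\mid\mathcal H_{t-1}]=0$, and its conditional laws are log-concave.*

Theorems 3 and 4 give the minimax rate stated in the abstract. The construction uses two perturbations of the noise density. One changes the sale probability at the optimal price. The other changes only the slope of demand there. We couple them across time through the Hilbert matrix, whose bounded norm preserves log-concavity. The oracle sees only the past half of each row of this matrix, and that half has a logarithmically large sum. An error in $\theta_0$ is therefore amplified by a factor $\log T$ in the oracle price.

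**Theorem 5** (Conditional log-concavity does not suffice). *Let $d=1$, $x_t\equiv1$ and $T\ge C$. There is a known law for $\zeta$, with $|\zeta_t|\le B$, under which $\zeta_t$ and $\eta_t$ are centered and log-concave given $\mathcal H_{t-1}$, and yet every policy has*
$$\sup_{\theta_0\in\Omega}\mathbb E\,\mathrm{Regret}(T)\ge c\sqrt T.$$

**Remark 3.** In both theorems the noise is a conditionally log-concave martingale difference sequence, as in Wang et al. (2020). A $\log T$ guarantee for that class therefore relies on the seller being given the conditional distributions. Knowing the law of the whole noise process is not enough.

## Appendix A Proofs of the regret upper bounds

We use two standard facts.

**(F1)** (Prékopa, 1973; Borell, 1975.) Log-concavity of measures is preserved by products, affine images, weak limits and reweighting by log-concave functions. Let $\mu$ be log-concave. If nonnegative functions satisfy $f_0(\frac{z+z'}2)\ge\sqrt{f_1(z)f_2(z')}$ for all $z,z'$, then
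$$\int f_0\,d\mu\ge\Big(\int f_1\,d\mu\int f_2\,d\mu\Big)^{1/2}.$$
Integrating a jointly log-concave function against $\mu$ in one argument gives a log-concave function of the other.

**(F2)** (Bobkov and Ledoux, 2000, with Herbst's argument.) Suppose a probability measure equals $e^{-l\|w\|_2^2/2}$ times a log-concave measure. Then every $K$-Lipschitz function $G$ satisfies $\mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{\lambda^2K^2/(2l)}$ for all real $\lambda$.

In this appendix we condition on all the seeds. Predictable quantities are then functions of $y_{<t}$.

### A.1 Proof of Lemma 1

By (F1), the conditional law of $\zeta_t$ is log-concave, and hence so is the function $S_t^a$. Therefore $\log R_t^a(p)=\log p+\log S_t^a(p)$ is $\bar p^{-2}$-strongly concave on $(0,\bar p]$. Its maximizer is unique, and
$$R_t^a(p)\le R_t^a(p_t^a)\exp\{-(p-p_t^a)^2/(2\bar p^2)\}.$$
Now use $1-e^{-x}\ge x/2$ on $[0,1/2]$ and $R_t^a(p_t^a)\ge\bar p\bar F(\bar p+M)$. ∎

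### A.2 Proof of Lemma 2

Put $k=\lceil\log_2T\rceil$, $\sigma^2=\max(M^2,1/l)$, $X_t=h_t(w_t)$ and $V=\sum_{t\le T}c_t^2$. Set $X_t=c_t=0$ for $t>T$. Let $\mathbb E_r$ denote conditional expectation given $y_1,\dots,y_{\min(r,T)}$.

*Step 1: the posterior of the past is concentrated.* Fix $r\le T$ and $y_{\le r}$. The map $Z\mapsto(w_1,\dots,w_r)$ is then a fixed affine map. Let $\mu$ be the image of the prior law of $Z$. The posterior law of $(w_1,\dots,w_r)$ is proportional to $\prod_{t\le r}\psi_t(w_t)\,\mu(dw)$. Each $-\log\psi_t$ is $l$-strongly convex on $[-M,M]$, so (F2) applies.

For an interval $I$ with right endpoint $r$, write $X_I=\sum_{t\in I}X_t$. We obtain
$$\mathbb E_r\exp\{\lambda(X_I-\mathbb E_rX_I)\}\le\exp\Big\{\frac{\lambda^2\sigma^2}2\sum_{t\in I}c_t^2\Big\}.\tag{4}$$
By our conventions, this also holds for $r>T$.

*Step 2: dyadic decomposition.* Let $t_j=2^j\lceil t/2^j\rceil$, so that $t_0=t$ and $t_k=2^k$. Then $\sum_t(X_t-\mathbb E_{t-1}X_t)=\sum_{j=-1}^kA_j$, where
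$$A_{-1}=\sum_t(\mathbb E_t-\mathbb E_{t-1})X_t,\qquad A_k=\sum_t(X_t-\mathbb E_TX_t),$$
$$A_j=\sum_t(\mathbb E_{t_{j+1}}-\mathbb E_{t_j})X_t\qquad(0\le j<k).$$
We claim that, for every $j$ and $\lambda$,
$$\mathbb E\exp\{\lambda A_j-\lambda^2\sigma^2V/2\}\le1.\tag{5}$$

For $j=-1$, the summands are martingale differences with conditional range at most $2Mc_t$, and Hoeffding's lemma applies. For $j=k$, apply (4) to $I=[1,T]$.

For $0\le j<k$, we have $t_{j+1}\ne t_j$ only if $t$ lies in a dyadic interval $I$ of length $2^j$ that is the left half of its parent. Writing $r(I)$ for the right endpoint,
$$A_j=\sum_{I\text{ a left half}}D_I,\qquad D_I=(\mathbb E_{r(I)+2^j}-\mathbb E_{r(I)})X_I.$$
Jensen's inequality and (4) give
$$\mathbb E_{r(I)}\exp\Big\{\lambda D_I-\frac{\lambda^2\sigma^2}{2}\sum_{t\in I}c_t^2\Big\}\le1.$$
The variable $D_I$ is known at time $r(I)+2^j$, and the next left half ends at the later time $r(I)+2^{j+1}$. Taking conditional expectations from the last interval to the first proves (5).

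*Step 3: averaging.* Take $\lambda=k+2$. The exponent in the lemma is the average of the $k+2$ exponents in (5). Convexity of the exponential completes the proof. ∎

### A.3 Proof of Theorem 1

Let $\mathrm{rev}(p,w)=p\bar F(p-w)$, and let $K_0>0$ bound $|\partial_p\partial_w\mathrm{rev}|$ on $[0,\bar p]\times[-M,M]$. Write $\Lambda=\Lambda_T$ and define
$$\kappa=\frac{\gamma}{4K_0^2(\Lambda+1)},\qquad h_t(w)=\kappa\{\mathrm{rev}(p_t^*,w)-\mathrm{rev}(p_t,w)\}.$$
The function $h_t$ is predictable, with Lipschitz constant $c_t=\kappa K_0|p_t^*-p_t|$. Put $V=\sum_{t\le T}c_t^2$.

*Step 1: a market that joins the two models.* Let $\vartheta$ be uniform on $[0,1]$ and independent of everything else. Let $\widetilde{\mathbb P}$ be the market with
$$\tilde w_t=(1-\vartheta)m_t+\vartheta a_t+\zeta_t.$$
This is a log-concave market with $Z=(\vartheta,\zeta_{1:T})$.

Let $G^m$, $G^a$ and $\widetilde G$ be the values of $\sum_{t\le T}\mathbb E[h_t(w_t)\mid y_{<t}]$ in the three markets. All three are functions of $y=y_{1:T}$. By Lemma 1,
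$$\begin{aligned}G^m-G^a&=\kappa\,\mathrm{Regret}(T)+\kappa\sum_t\{R_t^a(p_t)-R_t^a(p_t^*)\}\\&\ge\kappa\,\mathrm{Regret}(T)+4(\Lambda+1)V.\end{aligned}\tag{6}$$

*Step 2: comparison at each endpoint.* On $\{\vartheta\le1/T\}$ we have $|\tilde w_t-m_t-\zeta_t|\le2M/T$. Hence, for every $y$ and $\zeta$,
$$\prod_t\psi_t(\tilde w_t)\ge e^{-2uM}\prod_t\psi_t(m_t+\zeta_t),\qquad\sum_t|h_t(\tilde w_t)-h_t(m_t+\zeta_t)|\le V+M^2.$$
Apply Lemma 2 under $\widetilde{\mathbb P}$ and restrict the integral to this event. With $C_0=e^{2uM+M^2}$, we get
$$\mathbb E_m\exp\Big\{\sum_th_t(m_t+\zeta_t)-\widetilde G-(\Lambda+1)V\Big\}\le C_0T.$$
Lemma 2 under $\mathbb P_m$, applied to $-h_t$, gives
$$\mathbb E_m\exp\Big\{G^m-\sum_th_t(m_t+\zeta_t)-\Lambda V\Big\}\le1.$$
The Cauchy–Schwarz inequality eliminates the unobserved terms:
$$\sum_yL_T(m)\exp\{\tfrac12(G^m-\widetilde G)-(\Lambda+1)V\}\le\sqrt{C_0T}.\tag{7}$$
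The same argument on $\{\vartheta\ge1-1/T\}$, with the sign of $h_t$ reversed, gives
$$\sum_yL_T(a)\exp\{\tfrac12(\widetilde G-G^a)-(\Lambda+1)V\}\le\sqrt{C_0T}.\tag{8}$$

*Step 3: conclusion.* Applying Cauchy–Schwarz to (7) and (8) eliminates $\widetilde G$:
$$\sum_y\sqrt{L_T(m)L_T(a)}\,\exp\{\tfrac14(G^m-G^a)-(\Lambda+1)V\}\le\sqrt{C_0T}.$$
By (6), the exponent is at least $\kappa\,\mathrm{Regret}(T)/4$. Since $\kappa\ge c/\log^2(2T)$, this proves (2). Markov's inequality at level $\alpha/(T(T+1))$ and a union bound over $T$ give (3).

For the last assertion, Cauchy–Schwarz gives
$$\frac{L_T(m)^2}{L_T(a)}\le\mathbb E_\zeta\prod_t\frac{\psi_t(m_t+\zeta_t)^2}{\psi_t(a_t+\zeta_t)}.$$
Sale probabilities are Lipschitz in $w$ and bounded away from $0$ and $1$. Thus $\sum_{y_t}\psi_t(w)^2/\psi_t(w')\le e^{C(w-w')^2}$. Summing over $y_T,\dots,y_1$ in turn yields
$$\mathbb E_m\Big[\frac{L_T(m)}{L_T(a)}\,e^{-C\sum_{t\le T}(a_t-m_t)^2}\Big]\le1.$$
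Apply Markov's inequality and the union bound again, and combine the result with (3), each at budget $\alpha/2$. ∎

### A.4 Proof of Theorem 3

By (1), the filter and the mixture assign the same conditional probability to each observed $y_t$. Multiplying these probabilities gives
$$L_T(a)=\sum_\theta\Pi(\theta)L_T(\theta).$$
Take $j=\lceil\log_2(2T)\rceil$, and round $\theta_0$ toward zero to obtain $\theta'\in\Omega_j$. Then $\|\theta'-\theta_0\|_1\le W/T$, so $L_T(\theta')\ge e^{-uW}L_T(\theta_0)$. Also,
$$|\Omega_j|\le\binom d{s_0}(3s_02^j)^{s_0}\le(12edT)^{s_0}.$$
On every path, therefore,
$$\log\frac{L_T(m)}{L_T(a)}\le uW+\log(4T)+s_0\log(12edT).$$
Insert this in (3). The policy does not depend on $\alpha$, so integrating the tail bound gives the bound in expectation. ∎

## Appendix B Proof of Theorem 2

*Step 1: two time-uniform events.* Let $(Y_t)$ be a martingale in $\mathbb R^d$ whose coordinates satisfy $\mathbb Ee^{\lambda Y_{t,i}}\le e^{\lambda^2\sigma^2t/2}$ for all $\lambda$ and $t$. Doob's inequality on each epoch $2^{k-1}\le t<2^k$ gives
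$$\mathbb P(\exists t:\|Y_t\|_\infty>\sigma\rho_t)\le\sum_{k\ge1}\frac{2d\alpha}{10dk^2}\le\frac\alpha3.\tag{9}$$

The seed $\omega_t$ is independent of $\mathcal G_{t-1}\vee\sigma(\zeta)$, so $x_t$ remains centered given that $\sigma$-field. Thus (9) applies to $\sum_{s\le t}\zeta_sx_s$ with $\sigma=B$. The event $\mathcal E=\{\zeta_{1:t}\in\mathcal K_t\text{ for all }t\}$ therefore has probability at least $1-\alpha/3$.

Apply Doob's inequality to the martingale $\mathbb P(\mathcal E^c\mid\mathcal G_t)$. With probability at least $1-2\alpha/3$,
$$\frac{L_t^\circ(\theta_0)}{L_t(\theta_0)}=\mathbb P(\zeta_{1:t}\in\mathcal K_t\mid\mathcal G_t)\ge\frac12\qquad\text{for all }t.\tag{10}$$

Next, $\Sigma_t=\sum_{s\le t}x_s(\log\psi_s)'(m_s+\zeta_s)$ is a martingale for $\mathcal G_t\vee\sigma(\zeta)$, with coordinate increments bounded by $u$. Differentiating under the integral gives $\nabla\log L_t(\theta_0)=\mathbb E[\Sigma_t\mid\mathcal G_t]$. This is a $\mathcal G_t$-martingale, and by Jensen's inequality it satisfies the hypothesis of (9) with $\sigma=u$. With probability at least $1-\alpha/3$,
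$$\|\nabla\log L_t(\theta_0)\|_\infty\le u\rho_t\qquad\text{for all }t.\tag{11}$$
From now on, assume (10) and (11).

*Step 2: curvature.* Put $\Delta=\hat\theta_t-\theta_0$, $\bar\theta=\theta_0+\Delta/2$ and $D=\sum_{s\le t}\langle\Delta,x_s\rangle^2$. For $z,z'\in\mathcal K_t$,
$$\sum_{s\le t}(\langle\Delta,x_s\rangle+z_s-z_s')^2\ge D-4B\rho_t\|\Delta\|_1.$$
Each $\log\psi_s$ is $l$-strongly concave and $\mathcal K_t$ is convex. Hence (F1) gives
$$\log L_t^\circ(\bar\theta)\ge\tfrac12\log L_t^\circ(\hat\theta_t)+\tfrac12\log L_t^\circ(\theta_0)+\tfrac l8\big(D-4B\rho_t\|\Delta\|_1\big).$$
On the other hand, $L_t^\circ\le L_t$ and $\log L_t$ is concave. By (10) and (11),
$$\log L_t^\circ(\bar\theta)\le\log L_t^\circ(\theta_0)+\log2+\tfrac12u\rho_t\|\Delta\|_1.$$

*Step 3: the cone argument.* Let $J$ be the support of $\theta_0$. The last two displays and the optimality of $\hat\theta_t$ give
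$$\tfrac l4D+\tfrac12t\lambda_t\|\Delta_{J^c}\|_1\le\tfrac32t\lambda_t\|\Delta_J\|_1+2\log2.$$

If $t\lambda_t\|\Delta_J\|_1<4\log2$, then $t\lambda_t\|\Delta\|_1\le20\log2<14$, and both claims follow.

Otherwise the right side is at most $2t\lambda_t\|\Delta_J\|_1$. Then $\|\Delta_{J^c}\|_1\le4\|\Delta_J\|_1$, so $\|\Delta\|_1\le5\sqrt{s_0}\|\Delta\|_2$ and
$$\tfrac l4t\phi_t^2\|\Delta\|_2^2\le2t\lambda_t\sqrt{s_0}\|\Delta\|_2.$$
Both claims follow again. ∎

## Appendix C Proofs of the lower bounds

### C.1 A visible and a hidden perturbation

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Let $q$ be the standard normal density conditioned on $[-B,B]$, and let $p_0$ maximize $p\int\Phi(z-p)q(z)\,dz$. This function has negative derivative for $p\ge B+1$, because $1-\Phi(x)<\varphi(x)$ for $x\ge1$. Hence $0<p_0<\bar p$.

The functions $1$, $z$, $\Phi(z-p_0)$ and $\varphi(z-p_0)$ are linearly independent on $[-B,B]$. Indeed, a linear relation extends to $\mathbb R$ by analyticity, and letting $z\to\pm\infty$ shows that it is trivial. We may therefore choose smooth $g_1,g_2$, both orthogonal to $1$ and $z$ in $L^2(q)$, with
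$$\int g_1\Phi(z-p_0)\,q\,dz>0,\qquad\int g_2\Phi(z-p_0)\,q\,dz=0,\qquad\int g_2\varphi(z-p_0)\,q\,dz\ne0.$$
Scale them so that they and their first two derivatives are bounded by $1/20$ on $[-B,B]$.

For $\xi=(\xi_0,\xi_1,\xi_2)$ of Euclidean norm $|\xi|\le1$, define
$$q_\xi=(1+\xi_1g_1+\xi_2g_2)\,q,\qquad S(p,\xi)=\int\Phi(\xi_0+z-p)\,q_\xi(z)\,dz.$$
Each $q_\xi$ is a probability density with mean zero. We record three properties.

First, by construction,
$$\nabla_\xi S(p_0,0)=(D_0,D_1,0),\qquad D_0,D_1>0.\tag{12}$$

Second, move $(\xi,z)$ along a line with velocity $(\dot\xi,\dot z)$. Apply $(\log A)''\le|A''|/A$ to $A=1+\xi_1g_1+\xi_2g_2\ge1/2$. This gives
$$(\log q_\xi(z))''\le-\tfrac12\dot z^2+\tfrac15(|\dot\xi_1|+|\dot\xi_2|)|\dot z|\le\tfrac1{25}(\dot\xi_1^2+\dot\xi_2^2).\tag{13}$$

Third, there is a vector $\beta=(\beta_0,\beta_1,\beta_2)$ with $\beta_2\ne0$ and the following property. If $\xi$ is random, $|\xi|\le\epsilon$ and $\epsilon$ is small, then every maximizer $p^*$ of $p\,\mathbb ES(p,\xi)$ satisfies
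$$p^*=p_0+\langle\beta,\mathbb E\xi\rangle+O(\epsilon^2).\tag{14}$$
To see this, put $R=pS$. Lemma 1 for $R(\cdot,0)$ gives $R_{pp}(p_0,0)<0$ and $|p^*-p_0|=O(\sqrt\epsilon)$. So $p^*$ is interior, and its first-order condition reads
$$0=R_{pp}(p_0,0)(p^*-p_0)+\langle\nabla_\xi R_p(p_0,0),\mathbb E\xi\rangle+O\big((p^*-p_0)^2+\epsilon^2\big).$$
This yields $|p^*-p_0|=O(\epsilon)$ and then (14). Finally, $\partial_{\xi_2}R_p(p_0,0)=-p_0\int g_2\varphi(z-p_0)q\,dz\ne0$.

### C.2 One unknown mean costs $\log^3n$

Let $n$ be large and $N\ge n^{18}$. A *segment* consists of $n$ blocks of $N$ rounds.

Let $U=(\tau,b_1,\dots,b_n)$ have independent standard normal coordinates, each conditioned on $[-n,n]$. Let $H_{ji}=1/(j-i)$ for $i\ne j$, and $H_{jj}=0$. Hilbert's inequality states that $\|H\|_{\rm op}\le\pi$. Define
$$A_jU=(\tau,\ b_j,\ (Hb)_j),\qquad\xi^j=A_jU/\sqrt N.$$
The true offset throughout the segment is $\tau/\sqrt N$. Given $b$, the states $\zeta_t$ are independent, with density $q_{\xi^j}$ in block $j$. Their law does not depend on $\tau$. The oracle knows $\tau$ but not $b$.

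We have $\|A_j\|_{\rm op}\le C$ and $|U|\le n^2$. Thus $|\xi^j|\le C\epsilon$, where $\epsilon=n^2/\sqrt N\le n^{-7}$.

By (13), the second derivative of the joint log-density of $(b,\zeta)$ along any line is at most
$$-|\dot b|^2+\tfrac1{25}\big(|\dot b|^2+|H\dot b|^2\big)\le0.$$
So $\zeta$ is jointly log-concave. Each $\zeta_t$ is centered given $b$ and the past, so the noise is a martingale difference sequence. Its conditional laws are log-concave by (F1).

**Lemma 3.** *For large $n$, every policy has expected regret at least $c\log^3n$ on a segment, averaged over $\tau$.*

*Proof.* We may assume that the policy is deterministic and that its expected regret is at most $n$.

*Step 1: prices stay near $p_0$.* For a round $t$ in block $j$, (14) gives
$$p_t^*=p_0+N^{-1/2}\,\mathbb E[\langle\beta,A_jU\rangle\mid\tau,y_{<t}]+O(\epsilon^2).\tag{15}$$
In particular, $|p_t^*-p_0|\le C\epsilon$. Lemma 1 then gives $\sum_t\mathbb E(p_t-p_0)^2\le C(n+nN\epsilon^2)\le Cn^5$. By Cauchy–Schwarz,
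$$N^{-1}\sum_t\mathbb E|p_t-p_0|\le Cn\epsilon.\tag{16}$$

*Step 2: the posterior Hessian is nearly constant.* Fix $t$ in block $j$, and let $i(s)$ be the block of round $s$. Put $\ell(+1,p,\xi)=-\log S(p,\xi)$ and $\ell(-1,p,\xi)=-\log(1-S(p,\xi))$. Given $y_{<t}$, the density of $U$ on its cube is proportional to $e^{-\Psi}$, where
$$\Psi(U)=\tfrac12|U|^2+\sum_{s<t}\ell\big(y_s,p_s,A_{i(s)}U/\sqrt N\big).$$

Let $S_0=S(p_0,0)$ and $K(y)=\nabla_\xi^2\ell(y,p_0,0)$. By the Fisher information identity and (12),
$$S_0K(+1)+(1-S_0)K(-1)=\chi\chi^\top,\qquad\chi=(\chi_0,\chi_1,0),\quad\chi_0,\chi_1>0.$$
Let $e_s=\mathbb 1\{y_s=+1\}-S(p_s,\xi^{i(s)})$. Given $U$, these are bounded martingale differences. By smoothness, uniformly over $|\xi|\le C\epsilon$,
$$\nabla_\xi^2\ell(y_s,p_s,\xi)=\chi\chi^\top+e_s\{K(+1)-K(-1)\}+O(\epsilon+|p_s-p_0|).$$

Let $\nu_i\in[0,1]$ be the fraction of block $i$ that precedes $t$, and define the deterministic matrix
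$$Q=I+\sum_i\nu_iA_i^\top\chi\chi^\top A_i.$$
Within each block, the sum of the $e_s$ over $s<t$ has mean absolute value at most $\sqrt N$. Together with (16), this gives
$$\mathbb E\sup_{U'\in[-n,n]^{n+1}}\|\nabla^2\Psi(U')-Q\|_{\rm op}\le Cn\epsilon.\tag{17}$$

*Step 3: the posterior covariance.* Let $\widetilde U=U-\mathbb E[U\mid y_{<t}]$ and $\Gamma=\mathbb E[\widetilde U\widetilde U^\top]$. Integrate by parts on the cube for each $y_{<t}$, and sum over $y_{<t}$. This shows that $\mathbb E[\widetilde U\,\nabla\Psi(U)^\top]$ equals $I$ plus boundary terms. Each entry of the boundary terms is $O(ne^{-n^2/2})$, because $\|\widetilde U\|_\infty\le2n$, the likelihoods sum to one, and each prior marginal has density $O(e^{-n^2/2})$ at $\pm n$.

By (17), $\nabla\Psi(U)=\nabla\Psi(0)+QU+\mathrm{err}$, with $\mathbb E|\mathrm{err}|\le Cn^3\epsilon$. The vector $\nabla\Psi(0)$ depends only on $y_{<t}$, so it is uncorrelated with $\widetilde U$. Since $|\widetilde U|\le2n^2$, we obtain $\|\Gamma Q-I\|_{\rm op}\le Cn^{-2}$. As $Q\succeq I$,
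$$\|\Gamma-Q^{-1}\|_{\rm op}\le Cn^{-2}.\tag{18}$$

*Step 4: logarithmic amplification.* The quadratic form of $Q$ is
$$\tau^2+|b|^2+\sum_i\nu_i(\chi_0\tau+\chi_1b_i)^2.$$
Under the Gaussian law $N(0,Q^{-1})$, completing squares gives
$$\mathbb E[b_i\mid\tau]=-\frac{\nu_i\chi_0\chi_1}{1+\nu_i\chi_1^2}\,\tau,\qquad\sigma^2:=\mathrm{Var}(\tau)=\Big(1+\sum_i\frac{\nu_i\chi_0^2}{1+\nu_i\chi_1^2}\Big)^{-1}.$$
Here $\nu_i=1$ for $i<j$ and $\nu_i=0$ for $i>j$. Thus $\sigma^2\ge c/j$ and, under the same Gaussian law,
$$\mathrm{Cov}(\langle\beta,A_jU\rangle,\tau)=\sigma^2\Big\{O(1)-\frac{\beta_2\chi_0\chi_1}{1+\chi_1^2}\sum_{i<j}\frac1{j-i}\Big\}.$$
For $j$ larger than a constant, this has absolute value at least $c\sigma^2\log j$.

Return to the true law, and let $\tilde\tau=\tau-\mathbb E[\tau\mid y_{<t}]$. It is a function of $(\tau,y_{<t})$, and it is orthogonal to $p_t$ and to constants. Since $\sigma^2\ge c/n$, the errors in (15) and (18) are negligible, and
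$$\big|\mathbb E[(p_t^*-p_t)\tilde\tau]\big|\ge\frac{c\,\sigma^2\log j}{\sqrt N},\qquad\mathbb E\tilde\tau^2\le2\sigma^2.$$
By Cauchy–Schwarz, $\mathbb E(p_t^*-p_t)^2\ge c\log^2j/(Nj)$. Apply Lemma 1, sum over the $N$ rounds of each block, and then sum over $j\le n$. ∎

### C.3 Proof of Theorem 4

Set
$$k=\max\Big\{1,\Big\lfloor\frac{\log\lfloor d/s_0\rfloor}{4\log T}\Big\rfloor\Big\},\qquad n=\lfloor T^{1/30}\rfloor,\qquad N=\Big\lfloor\frac{T}{s_0kn}\Big\rfloor.$$
Then $s_0k\le T^{1/4}$. For large $T$, we have $N\ge T^{0.7}\ge n^{18}$ and $n/\sqrt N\le W/s_0$.

Concatenate $s_0k$ independent segments, and set $x_t=0$ and $\zeta_t=0$ in any remaining rounds. Earlier segments carry no information about the current one, so Lemma 3 applies conditionally to each segment. Whatever deterministic contexts are shown, the averaged regret is at least
$$c\,s_0k\log^3n\ge c\,s_0\log(dT)\log^2T.$$
Here we used $k\log T\ge c\log(dT/s_0)$ and $s_0\le T^{1/4}$.

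It remains to realize the segment means, which lie in $[-W/s_0,W/s_0]$, by an element of $\Omega$.

If $k=1$, show the $i$-th coordinate vector during segment $i$, and let $\theta_{0,i}$ be the mean of that segment.

If $k\ge2$, let $\mathcal Z$ be an equally spaced grid of $T^4$ points spanning $[-1,1]$. Since $T^{4k}\le\lfloor d/s_0\rfloor$, we can choose $s_0$ disjoint groups of coordinates, each indexed by $\mathcal Z^k$. Index the segments by $(g,i)\in[s_0]\times[k]$. During segment $(g,i)$, the context vanishes outside group $g$, and its coordinate $z\in\mathcal Z^k$ in that group equals $z_i$. A parameter with one entry $W/s_0$ in each group belongs to $\Omega$. Such parameters approximate every vector of segment means to within $\delta=2WT^{-4}$.

This approximation has a negligible effect on the regret. For fixed seeds,
$$\mathbb E_m\mathrm{Regret}(T)=\sum_t\sum_{y_{<t}}\Big\{\max_pL_{t-1}(m)R_t^m(p)-L_{t-1}(m)R_t^m(p_t)\Big\}.$$
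Changing every offset by at most $\delta$ multiplies each $L_{t-1}(m)R_t^m(p)$ by a factor in $[e^{-uT\delta},e^{uT\delta}]$. The expected regret changes by at most $2\bar pT(e^{uT\delta}-1)=o(1)$. The supremum over $\Omega$ is at least the average, which proves the theorem. ∎

### C.4 Proof of Theorem 5

Let $\delta=T^{-1/4}$. By (12) and $\beta_2\ne0$, there is a vector $\xi^*$ with
$$\xi_0^*=1,\qquad D_0+D_1\xi_1^*=0,\qquad\langle\beta,\xi^*\rangle=1.$$
Take $\theta_0\in\{0,\delta\}$, draw a fair bit $E$ once, and put $\xi=(\theta_0,E\delta\xi_1^*,E\delta\xi_2^*)$. Given $E$, let the $\zeta_t$ be i.i.d. with density $q_\xi$. This law does not depend on $\theta_0$.

The density $q_\xi$ is affine in $\xi$, so the conditional density of $\zeta_t$ given $\mathcal H_{t-1}$ belongs to the same family. It is centered, and it is log-concave by (13). In particular, Lemma 1 applies.

Let $\mathcal R$ be the larger of the two expected regrets, and put $p^\circ=p_0+\langle\beta,\xi\rangle$. By (14),
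$$\sum_t\mathbb E(p_t^*-p^\circ)^2\le C+C\delta^2\sum_t\mathbb E\,\mathrm{Var}(E\mid\mathcal H_{t-1}).$$

We split the rounds according to the posted price. If $p_t$ lies in a fixed small neighborhood of $p_0$, the sale probabilities for $E=0$ and $E=1$ differ by at least $c\delta$. By Pinsker's inequality, the conditional mutual information between $E$ and $y_t$ is then at least $c\delta^2\mathrm{Var}(E\mid\mathcal H_{t-1})$. The expectations of these mutual informations sum to at most $\log2$. Every other round incurs regret at least $c$, so the expected number of such rounds is at most $C\mathcal R$. With Lemma 1, we conclude that for both values of $\theta_0$,
$$\sum_t\mathbb E(p_t-p^\circ)^2\le C(1+\mathcal R).\tag{19}$$
Conditioning on either value of $E$ at most doubles this bound.

Let $P_0$ and $P_1$ be the laws of the history when $(\theta_0,E)=(0,0)$ and $(\delta,1)$. Under them, $p^\circ$ equals $p_0$ and $p_0+\delta$, respectively. By the choice of $\xi^*$,
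$$|S(p,\delta\xi^*)-S(p,0)|\le C(\delta|p-p_0|+\delta^2).$$
The chain rule and (19) give $\mathrm{KL}(P_0\|P_1)\le C\{1+\delta^2(1+\mathcal R)\}$.

If $\mathcal R>\sqrt T$, there is nothing to prove. Otherwise this divergence is at most a constant. The Bretagnolle–Huber inequality states that $P_0(A)+P_1(A^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$ for every event $A$. Applying it to $A=\{p_t\ge p_0+\delta/2\}$ for each $t$ gives
$$\sum_t\big\{\mathbb E_{P_0}(p_t-p_0)^2+\mathbb E_{P_1}(p_t-p_0-\delta)^2\big\}\ge cT\delta^2=c\sqrt T.$$
By (19), $\mathcal R\ge c\sqrt T$ for large $T$. ∎

## References

- Aviv, Y. and Pazgal, A. (2005). A partially observed Markov decision process for dynamic pricing. *Management Science* 51.
- Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37.
- Bobkov, S. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis* 10.
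- Borell, C. (1975). Convex set functions in $d$-space. *Periodica Mathematica Hungarica* 6.
- Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research* 60.
- Chai, J., Duan, Y., Fan, J. and Wang, K. (2026). Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207.
- Clark, J., Ocone, D. and Coumarbatch, C. (1999). Relative entropy and error bounds for filtering of Markov processes. *Mathematics of Control, Signals and Systems* 12.
- Fan, Y., Han, Y., Lv, J., Xu, X. and Zhou, Z. (2026). Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.
- Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. *Journal of Machine Learning Research* 14.
- Harrison, J. M., Keskin, N. B. and Zeevi, A. (2012). Bayesian dynamic pricing policies: learning and earning under a binary prior distribution. *Management Science* 58.
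- Howard, S., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics* 49.
- Javanmard, A. and Nazerzadeh, H. (2019). Dynamic pricing in high-dimensions. *Journal of Machine Learning Research* 20.
- Jiang, F. and Zhao, Z. (2026). On non-stationary dynamic pricing: adaptivity and optimality. arXiv:2607.24115.
- Keskin, N. B. and Li, M. (2024). Selling quality-differentiated products in a Markovian market with unknown transition probabilities. *Operations Research* 72.
- Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34.
- Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.
- Rothschild, M. (1974). A two-armed bandit theory of market pricing. *Journal of Economic Theory* 9.
- van Handel, R. (2008). Discrete time nonlinear filters with informative observations are stable. arXiv:0807.1072.
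- Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.
- Wang, C.-H., Wang, Z., Sun, W. W. and Cheng, G. (2020). Online regularization towards always-valid high-dimensional dynamic pricing. arXiv:2007.02470.
- Whiteley, N. (2021). Dimension-free Wasserstein contraction of nonlinear filters. *Stochastic Processes and their Applications* 135.
- Xu, J. and Wang, Y.-X. (2021). Logarithmic regret in feature-based dynamic pricing. *NeurIPS*.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.
- Zou, J., Li, Y. and Zheng, Z. (2026). Pricing today, shaping tomorrow: contextual dynamic pricing in purchase-driven evolving systems. arXiv:2611.00719.
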